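\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{algo}{Algorithm A}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\F}{\mathbb F}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sign}{sign}

\title{A statistical--computational gap in geometric community detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
With a fixed number of communities and logarithmic degrees, the known exact-recovery thresholds of block models and of their geometric versions are attained in polynomial time. We show that this can fail when different spatial relations carry different information about the labels. First, we give a fixed radial kernel with four communities, and planar domains on which exact recovery from a Poisson sample is possible, although no polynomial-time algorithm beats random guessing unless learning parity with noise is easy. The gap persists when the intensity is multiplied by a power of $n$. Second, we determine the phase diagram of a translation-invariant model made of finitely many one-dimensional geometric block models. Its computational threshold is given by an explicit closure rule on witness sets. Above this threshold we give a polynomial-time algorithm. Below it we prove that polynomials of degree $n^{\Omega(1)}$ fail, and for the parity prior we give a reduction from noisy XOR that reaches the threshold. There is no gap with four layers, and there is one with five.
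\end{abstract}

\maketitle

\section{Introduction}

Exact recovery asks for the community of every vertex of a random network. For the Stochastic Block Model with a fixed number of communities and logarithmic degrees, Abbe and Sandon \cite{AS} showed that the threshold is given by a Chernoff--Hellinger (CH) divergence and is attained in polynomial time. The same picture has emerged for networks embedded in space. In the Geometric Hidden Community Model (GHCM) of Gaudio, Guan, Niu and Wei \cite{GGNW}, the vertices form a Poisson process and only nearby pairs are observed. Here geometry appears to help, since one can label a small region by brute force and propagate outwards.

Hoeneveld, Otto and Sala \cite{HOS} extended this approach in two directions. Their propagation rule needs no partition of space into cells, so it makes sense in any geometry. They also allow two communities to be distinguishable only at certain distances and only through certain witness communities. Their guarantee requires a connectivity condition in addition to the CH condition, and their experiments suggest that it is not a real barrier. One is led to ask: \emph{Is exact recovery of a bounded number of communities efficient whenever it is possible, whatever the geometry and however the information is spread over distances?}

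Under standard hardness assumptions, the answer is no.
\begin{itemize}
\item \textbf{A gap in the plane.} We fix a kernel with four communities that satisfies all assumptions of \cite{HOS}, and replace the torus by a union of congruent discs. Exact recovery remains possible, but doing better than a random guess is as hard as learning parity with noise. This holds from logarithmic degrees up to degrees that are a power of $n$.
\item \textbf{A sharp computational threshold.} The gap does not need a specially designed domain. We place a homogeneous Poisson process on a torus and let two vertices interact when they are close in some coordinate. For every positive prior with unbiased marginals, we find the information-theoretic threshold, a polynomial-time algorithm, and a matching low-degree lower bound. For the parity prior, the lower bound also follows from the hardness of noisy XOR.
\end{itemize}

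In both models the labels can be recovered locally, up to a symmetry. The difficulty lies in reconciling the local symmetries, because the constraints between them tie together three or more unknown signs at once. The extra condition that efficient algorithms need in the second model is of connectivity type: it depends on the density of points and not on the edge noise.

\textbf{Related Work.} The geometric block model with observed locations was studied in \cite{ABS}. Efficient algorithms at the CH threshold were given in \cite{GNW,GGNW,GG,GJ}, and one-dimensional kernels were treated in \cite{AKL}. The absence of a computational gap under a distinctness assumption is noted in \cite{GGNW}. Gaudio and Guan \cite{GG} point out that, with three or more communities, the ways in which communities distinguish each other can be interdependent. Our results show that such dependencies can encode hard problems. Evidence for gaps was known when the number of communities or layers grows \cite{CX,LZZ}, and for detecting a small subgraph with latent geometry \cite{BLY}. Here the number of communities is fixed and the locations are observed.

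Several of our tools are adapted from other areas. The planar construction is related to the parity gadgets of Cai, F\"urer and Immerman \cite{CFI} and to the spatially local one-way functions of \cite{AIK}. Closeness in some coordinate is the minimum-component distance of \cite{BKL}. Occupied blocks and likelihood refinement come from \cite{GNW}. Pairing equations that share all but one variable is standard for planted constraint satisfaction \cite{FPV,GHKM}, as are lower bounds from the absence of small even covers \cite{KMOW}. Our closure rule resembles the leap complexity of \cite{ABM}. For low-degree polynomials as a model of efficient estimation, see \cite{SW}.

\section{Model and Main Results}

In both models the vertex set $V$ is a Poisson process. The labels $\sigma(v)\in Z$ are i.i.d.\ with law $\pi$, and the edge indicators $X$ are independent given the locations and labels. The elements of $Z$ are sign vectors, multiplied coordinatewise, and we call $\sigma_i(v)$ the $i$th \emph{attribute} of $v$. An estimator sees the parameters, the locations and the edges.

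A relabeling is \emph{permissible} if it preserves $\pi$ and all edge probabilities. In our models these are the maps $a\mapsto ga$ with $\pi(g\,\cdot)=\pi$. The \emph{agreement} of an estimator is the fraction of vertices it labels correctly, maximized over permissible relabelings. \emph{Exact recovery} means that the agreement equals one with high probability, that is, with probability $1-o(1)$.

\begin{definition}[Hidden attribute]
Let $u,v$ be independent uniform vertices. Attribute $i$ is \emph{hidden from degree $\kappa$} if, with high probability over the geometry and $u,v$,
\[
\E\bigl[f(X)\,\sigma_i(u)\sigma_i(v)\mid\text{geometry},u,v\bigr]=0
\]
for every real polynomial $f$ of degree at most $\kappa$. The geometry consists of the domain and the locations, and the coefficients of $f$ may depend on it and on $u,v$.
\end{definition}

Our statements about hidden attributes are unconditional. Statements about all polynomial-time algorithms use one of two standard assumptions. Algorithms may be randomized, and we ignore the rounding of locations to polynomially many bits.

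\begin{assumption}[Learning parity with noise \cite{BFKL}]\label{ass:lpn}
Let $s\in\F_2^N$ be uniform. A sample is a pair $(a,\langle a,s\rangle+\xi)$, with $a\in\F_2^N$ uniform and $\xi\sim\mathrm{Ber}(1/4)$ independent. Every polynomial-time algorithm has advantage $o(1)$ in distinguishing polynomially many independent samples from uniformly random pairs.
\end{assumption}

\begin{assumption}[Noisy XOR; see \cite{Ale,FPV,GHKM}]\label{ass:xor}
Fix $d\ge3$, $\theta\in(0,1)$ and $\eps>0$, and let $s\in\{\pm1\}^N$ be uniform. A sample is a uniform tuple $(i_1,\dots,i_d)$ of distinct indices together with $\xi s_{i_1}\cdots s_{i_d}$, where $\xi$ is an independent sign of mean $\theta$. Given $N^{d/2-\eps}$ independent samples, every polynomial-time algorithm finds $s$ with probability $o(1)$.
\end{assumption}

\subsection{Planar domains}
Let $Z=\{a\in\{\pm1\}^3:a_1a_2a_3=1\}$ with the uniform prior. We use four \emph{types} of edge probability,
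\[
p^0_{ab}=\tfrac14+\tfrac12\1\{a=b\},\qquad p^t_{ab}=\tfrac12+\tfrac14a_tb_t\quad(t=1,2,3).
\]

\begin{definition}[Planar model]
The vertices form a Poisson process of intensity $\lambda\log n$ on a domain $\mathcal D\subset\R^2$. The type of a pair is determined by its Euclidean distance:
\begin{center}\small
\begin{tabular}{lccccccc}
\toprule
distance&$[0,2]$&$(85,95]$&$(95,105]$&$(105,115]$&$(115,125]$&$(125,135]$&$(135,145]$\\
type&$0$&$3$&$2$&$3$&$0$&$1$&$0$\\
\bottomrule
\end{tabular}
\end{center}
At distances in $(2,85]$ the edge probability is $1/2$, and beyond $145$ it is $0$.
\end{definition}

After dilation by $(\log n)^{1/2}$, this is the distance-dependent GHCM of \cite{GJ,HOS}, with $\mathcal D$ in place of the torus. For a large constant $\lambda$, the kernel satisfies Assumptions 1--3 and the CH condition of \cite{HOS}. On the torus it therefore admits exact recovery in polynomial time.

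\begin{theorem}[A gap in the plane]\label{thm:plane}
There are a constant $\lambda_0$ and, for an infinite sequence of $n$, efficiently samplable random domains $\mathcal D_n$, each a disjoint union of $n$ unit discs, with the following property. For every polynomial-time computable $\lambda=\lambda(n)\in[\lambda_0,n^{1/10}]$:
\begin{enumerate}
\item[(a)] Exact recovery is possible.
\item[(b)] Under Assumption \ref{ass:lpn}, the agreement of every polynomial-time estimator tends to $1/4$ in probability.
\item[(c)] All three attributes are hidden from degree $n^{1/30}$.
\end{enumerate}
\end{theorem}

\subsection{The layered model}

\begin{definition}[Layered model]
Fix $d\ge1$, $\lambda>0$, and a strictly positive law $\pi$ on $Z=\{\pm1\}^d$ with unbiased marginals. For $i\in[d]$ fix $r_i>0$ and distinct $p_i,q_i\in(0,1)$. The vertices form a homogeneous Poisson process on $(\R/n\mathbb Z)^d$ with $\lambda n$ points on average. Two vertices are \emph{visible in layer $i$} if their $i$th coordinates are within distance $r_i\log n$. Such a pair has an edge in layer $i$ with probability $p_i$ if its $i$th attributes agree, and $q_i$ otherwise. All layers are observed.
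\end{definition}

Each layer is a one-dimensional geometric block model with two communities. Put
\[
D_i=1-\sqrt{p_iq_i}-\sqrt{(1-p_i)(1-q_i)},\qquad \beta_i=1-\lambda r_i,\qquad\beta(T)=\sum_{i\in T}\beta_i .
\]
Then $D_i$ is the CH divergence of layer $i$. If $\beta_i>0$, the visibility graph of that layer has roughly $n^{\beta_i}$ components, which we call \emph{segments}. The layer carries no information on the relative signs of its segments, so this information has to come from the other attributes.

\begin{definition}[Witness closure]
A nonempty $S\subseteq[d]$ is a \emph{witness set} if $\hat\pi(S):=\sum_a\pi(a)\prod_{i\in S}a_i$ is nonzero. Start from $K=\{i:\beta_i<0\}$. As long as some witness set $S\not\subseteq K$ satisfies
\begin{equation}\label{eq:rule}
\beta(S\setminus K)<2,
\end{equation}
replace $K$ by $K\cup S$. The final set is the \emph{witness closure} $K^*$.
\end{definition}

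The order of the steps is irrelevant, because \eqref{eq:rule} persists as $K$ grows. We call the parameters \emph{noncritical} if $2\lambda r_iD_i\ne1$ and $\beta_i\neq0$ for all $i$, and no subfamily of the positive $\beta_i$ sums to $2$.

\begin{theorem}[Phase diagram]\label{thm:layers}
Consider the layered model with noncritical parameters.
\begin{enumerate}
\item[(a)] Exact recovery is possible if and only if $2\lambda r_iD_i>1$ for every $i$, and every $i$ with $\beta_i>0$ belongs to a witness set.
\item[(b)] If the conditions in \textup{(a)} hold and $K^*=[d]$, then Algorithm A achieves exact recovery in polynomial time.
\item[(c)] There is $\gamma>0$ such that every attribute $i\notin K^*$ is hidden from degree $n^\gamma$.
\item[(d)] Let all $r_i$ be equal, and let $\pi(a)=2^{-d}(1+\theta a_1\cdots a_d)$ with $\theta\in(0,1)$ be the parity prior. If $K^*\ne[d]$, then under Assumption \ref{ass:xor} no polynomial-time estimator achieves exact recovery.
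\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:five}
Assume noncritical parameters. If $d\le4$, exact recovery takes polynomial time whenever it is possible. For $d\ge5$ identical layers and the parity prior, exact recovery is possible if and only if $\lambda r>1/(2D)$. Under Assumption \ref{ass:xor}, it is possible in polynomial time if and only if
\[
\lambda r>\max\Bigl\{\frac1{2D},\,1-\frac2d\Bigr\}.
\]
\end{corollary}

\begin{proof}
The condition $2\lambda r_iD_i>1$ forces $\beta_i<1/2$, so \eqref{eq:rule} always holds when $d\le4$. The only witness set of the parity prior is $[d]$.
\end{proof}

The two thresholds differ when $D>d/(2d-4)$, which is possible for every $d\ge5$. For a single layer, the witness-connectivity condition of \cite{HOS} reads $\lambda r>1$. The range $1/(2D)<\lambda r<1$ is thus the analogue of their Region B, and the line $\lambda r=1-2/d$ divides it into an easy part and a hard part.

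\section{Exact Recovery Algorithm}\label{sec:alg}

The algorithm uses small constants $\eps,\chi,\delta>0$, chosen in Appendix \ref{app:alg}. We first set aside $d+1$ disjoint batches of \emph{probes}. Vertices are assigned independently, and a vertex falls in any given batch with probability $1/\log n$. The remaining vertices are \emph{base} vertices.

In layer $i$, divide the circle into $\lceil n/(\chi\log n)\rceil$ equal blocks. A block is \emph{occupied} if it contains at least $\delta\log n$ base vertices. A \emph{break} is a run of $L_i=\lfloor r_i/\chi\rfloor-1$ consecutive unoccupied blocks. Removing all breaks leaves a family of intervals, called \emph{pieces}. If there is no break, the circle is the only piece. Any two vertices in two successive occupied blocks of a piece are visible to each other. The \emph{core} of a piece consists of the points whose $r_i\log n$-neighborhood lies in the piece.

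We also divide the circle into $N_i$ equal \emph{arcs}, where $N_i=\lceil n^{\beta_i+3\eps}\rceil$ if $\beta_i>0$ and $N_i=1$ otherwise. Let $\mathcal A_i$ be the set of arcs contained in a core. For a function $h_i$ on $\mathcal A_i$, we write $h_i(v)$ for its value on the arc containing the $i$th coordinate of $v$.

For a pair visible in layer $i$, let $\ell_i(u,v)=\log(p_i/q_i)$ if the edge is present and $\ell_i(u,v)=\log((1-p_i)/(1-q_i))$ if it is absent. For other pairs let $\ell_i(u,v)=0$. Given $\hat\sigma_i:V\to\{-1,0,1\}$, put
\[
\mathtt{Refine}_i(v)=\sign\sum_{u\ne v}\hat\sigma_i(u)\ell_i(u,v).
\]

\begin{algo}\leavevmode

\noindent\textbf{Phase I (Local labeling).} In each layer $i$:
\begin{enumerate}
\item[1.] Go through the occupied blocks of each piece in order. For every two successive ones, find by exhaustive search the signs $\tau$ on their base vertices that maximize
\[
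\sum_{\{u,v\}}\tau_u\tau_v\,\frac{2X^i_{uv}-p_i-q_i}{p_i-q_i}.
\]
Flip each solution, if necessary, so that it agrees with the previous one on most of their common block. Define $\hat\sigma_i$ on each occupied block from the first solution covering it. Set $\hat\sigma_i=0$ on probes and on unoccupied blocks.
\item[2.] For every probe $v$ in a core, set $y_i(v)=\mathtt{Refine}_i(v)$.
\end{enumerate}
\textbf{Phase II (Witness propagation).}
\begin{enumerate}
\item[3.] Set $K=\{i:\beta_i<0\}$, and $h_i\equiv1$ for $i\in K$.
\item[4.] While $K\ne[d]$, choose a witness set $S$ satisfying \eqref{eq:rule} with $T=S\setminus K$ nonempty. Take an unused batch, keep its probes that lie in an arc of $\mathcal A_j$ for every $j\in S$, and put
\[
z(v)=\prod_{j\in S}y_j(v)\prod_{j\in S\cap K}h_j(v).
\]
For each $i\in T$, group these probes by their arcs in the layers $T\setminus\{i\}$. Within each group, form as many disjoint pairs as possible, at random. Let $h_i$ be the sign pattern of a top eigenvector of
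\[
H=\sum_{\text{pairs }\{u,v\}}z(u)z(v)\,(e_ue_v^\top+e_ve_u^\top),
\]
where $e_u\in\R^{\mathcal A_i}$ is the indicator of the arc of $u$. Then add $T$ to $K$.
\item[5.] For each $i$ with $\beta_i>0$, choose a witness set $S\ni i$. On each piece $C$ of layer $i$, multiply $\hat\sigma_i$ by the sign of
\[
\sum_v y_i(v)\prod_{j\in S\setminus\{i\}}h_j(v)y_j(v).
\]
The sum is over the probes of the last batch that lie in the core of $C$ and in an arc of $\mathcal A_j$ for every $j\in S\setminus\{i\}$.
\end{enumerate}
\textbf{Phase III (Refinement).}
\begin{enumerate}
\item[6.] Set $\tilde\sigma_i(v)=\mathtt{Refine}_i(v)$ for all $i$ and $v$. Output $g\tilde\sigma$, where $g\in Z$ brings the empirical law of the labels closest to $\pi$.
\end{enumerate}
\end{algo}

\section{Proof Sketch}

Complete proofs are in the Appendix.

\textbf{Planar domains.} We arrange the discs in a perturbed grid that spells out a binary matrix $A$. Horizontal neighbors synchronize the first attribute. Vertical neighbors synchronize the second or the third, according to the entry of $A$. Since $a_1a_2a_3=1$, the labelings consistent with these links are indexed by a vector $s$, and column $j$ computes the parity $\langle a_j,s\rangle$. At the top of each column, two discs are barely within range. Occasionally a single pair of points sees across, and its edge is one noisy copy of that parity.

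\textbf{Achievability.} Phase I determines each attribute up to one sign per piece. Through a witness set, each probe then gives a noisy equation in the unknown signs of the layers in $T$. Two probes that share their arcs in all but one of these layers give an equation in two signs. Condition \eqref{eq:rule} says that such collisions outnumber the unknowns, and then a spectral method solves the equations.

\textbf{Lower bounds.} The edges are unaffected by flipping an attribute on a whole segment. A low-degree polynomial can therefore detect a relative sign only through a small set of vertices that meets almost all segments evenly. Such sets are rare when \eqref{eq:rule} fails. For the reduction, we turn each XOR sample into a vertex. The vertices that use different variables must be separated by empty intervals, while the locations must remain Poisson. We achieve this by rearranging exchangeable spacings.

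\section{Discussion and Open Problems}

Theorem \ref{thm:plane} shows that, for kernels whose information varies with distance, an efficient algorithm has to use properties of the underlying space. It does not decide the question of \cite{HOS} for a fixed radial kernel on the Euclidean torus. Some hardness assumption is unavoidable in Theorems \ref{thm:plane}(b) and \ref{thm:layers}(d), since our exhaustive estimators would run in polynomial time if $\mathrm P=\mathrm{NP}$.

Two problems seem natural. The first is to classify the kernels that have a gap on some domain, and in particular to decide whether four communities are necessary. The second is to replace the low-degree bound of Theorem \ref{thm:layers}(c) by a reduction from Assumption \ref{ass:xor} for every prior.

\appendix

\section{Preliminaries}

We use the Mecke equation, Hoeffding's inequality and Poisson Chernoff bounds without further comment. We also use two standard results.

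\emph{Matrix Bernstein inequality} \cite{Tro}. Let $Y_l$ be independent centered symmetric $k\times k$ matrices with $\|Y_l\|\le b$ and $\|\sum_l\E Y_l^2\|\le v$. Then
\[
\P\Bigl(\bigl\|\textstyle\sum_lY_l\bigr\|\ge t\Bigr)\le2k\exp\Bigl(-\frac{t^2}{2v+2bt/3}\Bigr).
\]

\emph{Chernoff's theorem} \cite{Che}. Consider testing two distinct, mutually absolutely continuous densities $f$ and $f'$ from $k$ independent samples, with prior odds in a fixed compact subset of $(0,\infty)$. The Bayes error is $(\inf_{0<t<1}\int f^tf'^{\,1-t})^{k+o(k)}$.

\begin{lemma}[Segments]\label{lem:seg}
In the layered model, suppose that $\beta_j>0$. With high probability, every segment of layer $j$ has at most $n^{1-\beta_j}\log^3n$ vertices. In particular, there are at least $n^{\beta_j-o(1)}$ segments.
\end{lemma}

\begin{proof}
A window of length $r_j\log n$ is empty with probability $n^{\beta_j-1}$. Divide the circle into intervals of length $\Theta(n^{1-\beta_j}\log^{5/2}n)$. Each contains $\Theta(n^{1-\beta_j}\log^{3/2}n)$ disjoint windows, so it contains an empty one with probability $1-n^{-\omega(1)}$. With high probability this holds for all intervals, and each has at most twice its expected number of vertices. A segment then meets at most two intervals.
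\end{proof}

\section{Proof of Theorem \ref{thm:plane}}

\subsection{The domain}
Let $N\to\infty$, and put
\[
m=N^{26},\qquad h=N^{-8},\qquad n=(N+2)(m+1).
\]
Let $a_1,\dots,a_m\in\F_2^N$ be independent and uniform, let $a_0=0$, and let $A_{ij}$ be the $i$th entry of $a_j$. Let $o_{ij}\in\{0,1\}$ be the parity of $A_{1j}+\dots+A_{ij}$, and let $\bar\jmath\in\{0,1\}$ be the parity of $j$. The domain consists of unit discs $B_{ij}$, for $0\le i\le N+1$ and $0\le j\le m$, placed as follows.
\begin{itemize}
\item The center of $B_{0j}$ is $(130j+10\bar\jmath,\,0)$.
\item For $1\le i\le N$, the center of $B_{ij}$ is $(130j,\,100i+10o_{ij})$.
\item The center of $B_{N+1,j}$ has abscissa $130j+10\bar\jmath$ and lies above that of $B_{Nj}$. The distance between these two centers is $140$ if $j=0$, and $147-h$ otherwise.
\end{itemize}
Discs that are not neighbors in the grid have centers at least $150$ apart, so they share no edges. For $j\ge1$ we call $(B_{Nj},B_{N+1,j})$ the $j$th \emph{weak link}. All other pairs of grid neighbors are \emph{strong links}.

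The center distance of a strong link exceeds one of $90,100,\dots,140$ by a number in $[0,2]$. Hence all pairs of points across it have the same type:
\begin{center}
\begin{tabular}{lc}
\toprule
strong link&type\\
\midrule
horizontal, in row $0$ or row $N+1$&$0$\\
horizontal, in rows $1,\dots,N$&$1$\\
$(B_{i-1,j},B_{ij})$ with $1\le i\le N$ and $A_{ij}=0$&$2$\\
$(B_{i-1,j},B_{ij})$ with $1\le i\le N$ and $A_{ij}=1$&$3$\\
$(B_{N0},B_{N+1,0})$&$0$\\
\bottomrule
\end{tabular}
\end{center}

For $s\in\F_2^N$ and $0\le i\le N$, define $g^s_{ij}\in Z$ by
\begin{equation}\label{eq:gauge}
g^s_{ij}=\Bigl((-1)^{\sum_{l\le i}s_l},\ (-1)^{\sum_{l\le i}A_{lj}s_l},\ (-1)^{\sum_{l\le i}(1+A_{lj})s_l}\Bigr),
\end{equation}
and put $g^s_{N+1,j}=g^s_{N0}$. For a labeling $\tau$, let $g^s\tau$ be obtained by multiplying the labels in each $B_{ij}$ by $g^s_{ij}$. Across the $j$th weak link,
\begin{equation}\label{eq:weak}
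g^s_{Nj}\,g^s_{N+1,j}=\bigl(1,(-1)^{\langle a_j,s\rangle},(-1)^{\langle a_j,s\rangle}\bigr).
\end{equation}

\begin{lemma}[Local symmetries]\label{lem:gauge}
The map $\tau\mapsto g^s\tau$ preserves all edge probabilities inside discs and across strong links. Conversely, suppose that the first row of $A$ is nonzero. If permutations $\omega_{ij}$ of $Z$, one for each disc, preserve the edge probabilities across all strong links, then $\omega_{ij}(a)=g\,g^s_{ij}\,a$ for some $g\in Z$ and $s\in\F_2^N$.
\end{lemma}

\begin{proof}
By \eqref{eq:gauge}, the values of $g^s$ at the two ends of a link of type $0$ are equal. At the ends of a link of type $t\ge1$ they have the same $t$th coordinate. This proves the first claim.

For the converse, let $\omega,\omega'$ be the permutations at the ends of a strong link. Type $0$ forces $\omega=\omega'$. Type $t\ge1$ forces $\omega(a)_ta_t=\omega'(b)_tb_t$ for all $a,b$, so both multiply the $t$th coordinate by the same constant.

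Every disc in rows $1,\dots,N$ has links of two different nonzero types. Two coordinates determine an element of $Z$, so its permutation is a multiplication. The same holds for the common permutation of row $0$, which has upward links of both types $2$ and $3$. After a global multiplication we may assume that it is the identity. By the links of type $1$, the first coordinate of the multiplier depends only on the row $i$, and we write it as $(-1)^{s_1+\dots+s_i}$. The vertical links then determine all multipliers row by row, and the links of type $0$ determine row $N+1$. The result is $g^s$.
\end{proof}

We generate the vertices through their offsets from the disc centers. These offsets are independent of $A$, and they determine which pairs across a weak link are within distance $145$. Call such pairs \emph{visible}. They have type $0$. Column $j$ is \emph{active} if its weak link has a visible pair. It is \emph{useful} if there is exactly one visible pair and the first attributes of that pair agree.

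\begin{lemma}[Weak links]\label{lem:weak}
With high probability, no weak link has two visible pairs, $o(m)$ columns are active, and at least $N^2$ columns are useful.
\end{lemma}

\begin{proof}
In each disc of a weak link, consider the cap of depth $t$ facing the other disc. Its area is $\Theta(t^{3/2})$. Projection on the line of centers shows that both points of a visible pair lie in the caps of depth $h$. Conversely, two points in the opposite caps of depth $h/4$ have squared distance at most $(145-h/2)^2+2h<145^2$.

Put $\mu=\lambda h^{3/2}\log n$, so that $N^{-12}\log n\le\mu=O(N^{-9.3}\log n)$ when $\lambda_0\ge1$. Independently for each column, the probability of being useful is $\Theta(\mu^2)$, and so is the probability of being active. Two visible pairs require three points in the caps, which has probability $O(\mu^3)$. Finally, $m\mu^2\ge N^2\log^2n$ and $m\mu^3\to0$.
\end{proof}

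\subsection{Exact recovery}
\begin{proof}[Proof of Theorem \ref{thm:plane}(a)]
Let $\nu\ge\lambda_0\log n$ be the expected number of vertices in a disc. If $\lambda_0$ is large, then with high probability every disc contains $(1\pm0.01)\nu/4$ vertices of each community.

For $u,v$ in the same disc, sum $(2X_{uw}-1)(2X_{vw}-1)$ over the other vertices $w$ of that disc. Given the labels, the terms are independent. For large $n$, the mean of the sum is at least $0.24\nu$ if $\sigma(u)=\sigma(v)$, and at most $0.01\nu$ otherwise. Comparing the sum with $\nu/8$ therefore recovers the partition of every disc into communities, except with probability $O(n\nu^2)e^{-\Omega(\nu)}=o(1)$. In the same way, the edge densities reveal the edge probability, $1/4$ or $3/4$, between any two classes across any strong link.

By Lemma \ref{lem:gauge}, the labelings consistent with this information are, with high probability, exactly the $gg^s\sigma$. By \eqref{eq:weak}, they all identify the same useful columns. Let $Q\ge N^2$ be their number. Let each candidate predict an edge on the visible pair of a useful column if and only if it gives the two endpoints the same label. We output a candidate with the most correct predictions.

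The predictions of $g\sigma$ are correct independently with probability $3/4$. By \eqref{eq:weak}, the prediction of $gg^s\sigma$ in column $j$ differs from that of $\sigma$ exactly when $\langle a_j,s\rangle=1$. The offsets, the labels and the edges across weak links are independent of $A$. Hence, for fixed $s\ne0$, the predictions of $gg^s\sigma$ are correct independently with probability $1/2$. Comparing all scores with $5Q/8$, we see that a candidate with $s\neq0$ is selected with probability at most $2^Ne^{-N^2/32}+o(1)=o(1)$.
\end{proof}

\subsection{Hardness}
The model can be simulated from noisy parities as follows. Sample the offsets, and stop if some weak link has two visible pairs. For each active column take a sample $(a_j,b_j)$ as in Assumption \ref{ass:lpn}, with secret $s$. For the other columns $j\geq1$ choose $a_j$ uniformly. Draw a uniform labeling $\tau$, and use it to generate all edges inside discs and across strong links. For the visible pair $(u,v)$ of an active column $j$:
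\begin{itemize}
\item if $\tau_1(u)\ne\tau_1(v)$, include the edge with probability $1/4$;
\item otherwise, include it if and only if $\tau_2(u)\tau_2(v)=(-1)^{b_j}$.
\end{itemize}
This procedure uses $s$ only through the samples.

\begin{lemma}[Simulation]\label{lem:sim}
Fix $s$, $A$, and offsets for which the simulation does not stop. Then $\sigma=g^s\tau$ and the simulated edges have the joint law prescribed by the planar model.
\end{lemma}

\begin{proof}
The labeling $\sigma$ is uniform. By Lemma \ref{lem:gauge}, the edges inside discs and across strong links have the correct law. Consider the visible pair of column $j$. By \eqref{eq:weak}, its first attributes agree under $\sigma$ if and only if they agree under $\tau$. If they differ, the correct edge probability is $1/4$. If they agree, then $\sigma(u)=\sigma(v)$ is equivalent to $\tau_2(u)\tau_2(v)=(-1)^{\langle a_j,s\rangle}$. The simulated edge is the indicator of this event, flipped independently with probability $1/4$.
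\end{proof}

Fix $t\in\{1,2,3\}$, and let $u,v$ be independent uniform vertices. By \eqref{eq:gauge},
\begin{equation}\label{eq:c}
\sigma_t(u)\sigma_t(v)=\tau_t(u)\tau_t(v)(-1)^{\langle c,s\rangle},
\end{equation}
where $c\in\F_2^N$ is determined by $t$, the discs of $u$ and $v$, and the vectors $a_j,a_{j'}$ of their columns. Call $(u,v)$ \emph{typical} if both columns are inactive and $c\ne0$.

The pair is typical with high probability. Indeed, all discs have $(1\pm0.01)\nu$ vertices with high probability. So with high probability $u$ and $v$ lie in distinct rows between $\sqrt N$ and $N$, and in distinct inactive columns $j,j'\ge1$. For $t=1$ this gives $c\ne0$. For $t=2,3$, the first $\lfloor\sqrt N\rfloor$ entries of $c$ are those of the uniform vector $a_j+a_{j'}$.

\begin{proof}[Proof of Theorem \ref{thm:plane}(b)]
The agreement is always at least $1/4$. Suppose that, for some $\eta>0$ and infinitely many $N$, a polynomial-time estimator $\hat\sigma$ has agreement at least $1/4+\eta$ with probability at least $\eta$. For $a,b\in Z$ we have $\1\{a=b\}=\frac14(1+\sum_ta_tb_t)$. On the event of large agreement, the overlaps $O_t=|V|^{-1}\sum_w\hat\sigma_t(w)\sigma_t(w)$ therefore satisfy $\sum_t|O_t|\ge4\eta$. Taking $t$ uniform, we obtain
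\begin{equation}\label{eq:corr}
\E\bigl[\hat\sigma_t(u)\hat\sigma_t(v)\sigma_t(u)\sigma_t(v)\bigr]=\tfrac13\sum_t\E O_t^2\ge\eta^3 .
\end{equation}

We build a distinguisher. It first samples the offsets, the vectors of the inactive columns, and $t,u,v$. If $(u,v)$ is typical, this determines $c$. It then requests one input pair $(a^*,b^*)$, and one pair $(a_j',b_j)$ for each active column. If $a^*\ne0$, it computes from $a^*$ and $c$ an invertible matrix $R$ with $Ra^*=c$. It completes the simulation with the samples $(Ra_j',b_j)$, runs the estimator, and outputs the sign
\[
(-1)^{b^*}\hat\sigma_t(u)\hat\sigma_t(v)\tau_t(u)\tau_t(v).
\]
In the exceptional cases, which have probability $o(1)$, it outputs a random sign.

If the input pairs are uniform, then $b^*$ is independent of everything else and the output has mean zero. Suppose instead that they are noisy parities of a secret $s'$, and put $s=(R^{-1})^\top s'$. Given $s'$, $a^*$ and the earlier choices, the pairs $(Ra_j',b_j)$ are independent samples with secret $s$. Also $b^*=\langle c,s\rangle+\xi^*$ with independent noise $\xi^*$. By Lemma \ref{lem:sim}, \eqref{eq:c} and \eqref{eq:corr}, the output has mean at least $\eta^3/2-o(1)$. This contradicts Assumption \ref{ass:lpn}.
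\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:plane}(c)]
Run the simulation with a uniform $s$, and let $\kappa=n^{1/30}=O(N^{0.9})$. For a typical pair, $c$ is nonzero and independent of the vectors of the active columns. It is thus a sum of at most $\kappa$ of these vectors with probability at most $(m+1)^\kappa2^{-N}=o(1)$.

Fix a geometry and a typical pair for which this does not happen. A monomial of degree at most $\kappa$ is a function of $\tau$, of independent coin flips, and of at most $\kappa$ bits $b_j$. The vector $c$ is outside the span of the corresponding $a_j$. So $\langle c,s\rangle$ is uniform and independent of all these variables, and the claim follows from \eqref{eq:c}.
\end{proof}

\section{Exact recovery in the layered model}\label{app:alg}

We prove Theorem \ref{thm:layers}(b) and the sufficiency in (a). Assume the conditions in (a), so that $\beta_i<1/2$ for all $i$. Choose $\eps\in(0,1/6)$ such that:
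\begin{itemize}
\item $2\lambda r_iD_i>1+\eps$ and $\beta_i+3\eps<1/2$ for all $i$;
\item $\beta_i+\eps<0$ whenever $\beta_i<0$;
\item $\beta(T)+4d\eps<2$ whenever $\beta(T)<2$.
\end{itemize}
Next choose $\chi$ so that $L_i\ge1$ and $\lambda L_i\chi>\lambda r_i-\eps/2$ for all $i$. A break contains fewer than $L_i\delta\log n$ base vertices, while a run of $L_i$ blocks contains $(\lambda L_i\chi-o(1))\log n$ on average. Let $\rho$ bound all $|\ell_i|$. We can then choose $\delta$ so small that, for all $i$ and large $n$,
\begin{equation}\label{eq:delta}
\P(\text{a given run of $L_i$ blocks is a break})\le n^{\beta_i-1+\eps},
\qquad 4\rho\delta\,(2r_i/\chi+3)<\eps .
\end{equation}

\subsection{Local labeling and refinement}

\begin{lemma}[Geometry]\label{lem:geo}
With high probability, the following hold in every layer $i$.
\begin{enumerate}
\item[(i)] Each block has $O(\log n)$ vertices and at most $\delta\log n$ probes.
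\item[(ii)] If $\beta_i<0$, there is no break. If $\beta_i>0$, then $|\mathcal A_i|=(1-o(1))N_i$.
\item[(iii)] Each piece has length at least $n^\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
The counts in (i) are Poisson with means $O(\log n)$ and $O(1)$, so (i) follows from a union bound.

By \eqref{eq:delta}, the expected number of breaks is at most $n^{\beta_i+\eps}$. This tends to zero if $\beta_i<0$. Otherwise there are at most $n^{\beta_i+2\eps}$ breaks with high probability. Arcs are much longer than $\log n$, so each break excludes at most two arcs from $\mathcal A_i$. This gives (ii).

A piece shorter than $n^\eps$ is flanked by two disjoint breaks. The expected number of such configurations is at most $n^{1+\eps}n^{2(\beta_i-1+\eps)}=o(1)$.
\end{proof}

\begin{lemma}[Local labeling]\label{lem:local}
With high probability, each piece $C$ of each layer $i$ has a sign $g_i(C)$ such that, after Step 1, $\hat\sigma_i=g_i(C)\sigma_i$ on all but at most $2\delta\log n$ vertices of each block of $C$. These signs are determined by the base vertices, their labels and the edges between them.
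\end{lemma}

\begin{proof}
Condition on the locations and labels. The variables $(2X^i_{uv}-p_i-q_i)/(p_i-q_i)$ are bounded and independent, with mean $\sigma_i(u)\sigma_i(v)$. Suppose that $\tau$ differs from both $\sigma_i$ and $-\sigma_i$ on more than $\frac\delta5\log n$ base vertices of two successive occupied blocks. The objective at $\sigma_i$ minus the objective at $\tau$ is then a sum of at least $(\frac\delta5\log n)^2$ independent bounded terms of mean $2$. It is nonpositive with probability $e^{-\Omega(\log^2n)}$.

By Lemma \ref{lem:geo}(i), there are only $n^{O(1)}$ choices of the blocks and of $\tau$. So with high probability each solution equals $\pm\sigma_i$ up to $\frac\delta5\log n$ errors. Two successive solutions share at least $\delta\log n$ vertices, and hence the majority comparison aligns them correctly. The vertices with $\hat\sigma_i=0$ number at most $\delta\log n$ in an occupied block, and at most $2\delta\log n$ in an unoccupied one.
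\end{proof}

\begin{lemma}[Refinement]\label{lem:refine}
With high probability, the following holds for all $i$ and $v$, all signs $g$, and all $\hat\sigma_i:V\to\{-1,0,1\}$. Suppose that, in each block, $\hat\sigma_i$ differs from $g\sigma_i$ on at most $2\delta\log n$ of the vertices visible to $v$ in layer $i$. Then $\mathtt{Refine}_i(v)=g\sigma_i(v)$.
\end{lemma}

\begin{proof}
Let $\Lambda_i(v)=\sum_u\sigma_i(v)\sigma_i(u)\ell_i(u,v)$. Whatever the labels, each visible vertex contributes a factor $1-D_i$ to $\E e^{-\Lambda_i(v)/2}$. For a point $v$ added to the process, the number of visible vertices is Poisson with mean $2\lambda r_i\log n$. Thus
\[
\P(\Lambda_i(v)\le\eps\log n)\le n^{\eps/2}\,n^{-2\lambda r_iD_i}\le n^{-1-\eps/2}.
\]
By the Mecke equation, with high probability $\Lambda_i(v)>\eps\log n$ for all $i$ and $v$. The neighborhood of $v$ meets at most $2r_i/\chi+3$ blocks, and each discrepancy changes the sum by at most $2\rho$. By \eqref{eq:delta}, the total change is less than $\eps\log n$.
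\end{proof}

\subsection{Witness propagation}
By Lemmas \ref{lem:local} and \ref{lem:refine}, with high probability
\begin{equation}\label{eq:ideal}
y_i(v)=g_i(C)\sigma_i(v)\quad\text{for every probe $v$ in the core of a piece $C$}.
\end{equation}
We may therefore analyze Phase II with \eqref{eq:ideal} as the definition of $y_i$. Condition on all base data, and assume that parts (ii) and (iii) of Lemma \ref{lem:geo} hold. The pieces, the sets $\mathcal A_i$ and the signs $g_i$ are now fixed. The batches are independent homogeneous Poisson processes with $\lambda n/\log n$ points on average and i.i.d.\ labels.

Regard $g_i$ as a function on $\mathcal A_i$, and let $\langle h_i,g_i\rangle$ be the average of $h_ig_i$ over $\mathcal A_i$. We say that $h_i$ \emph{orients} layer $i$ if $|\langle h_i,g_i\rangle|=1-o(1)$. This is trivially true for the layers in Step 3.

\begin{lemma}[One step]\label{lem:step}
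Let $K$ contain all $i$ with $\beta_i<0$. Suppose that the layers in $K$ are oriented by functions independent of the current batch. Let $S$ be a witness set, and let $T=S\setminus K$.
\begin{enumerate}
\item[(i)] If $\beta(T)<2$, then Step 4 orients every layer in $T$ with high probability.
\item[(ii)] For any value of $\beta(T)$, sign functions $(h_j)_{j\in T}$ that maximize $|\sum_vz(v)\prod_{j\in T}h_j(v)|$ orient every layer in $T$ with high probability.
\end{enumerate}
\end{lemma}

\begin{proof}
The number of retained probes is Poisson with mean $n'=(1-o(1))\lambda n/\log n$. Their arcs in the layers of $S$ are independent and uniform, and are independent of their labels. Hence
\begin{equation}\label{eq:mean}
\E[z(v)\mid\text{arcs of $v$ in the layers }T]=\vartheta\prod_{j\in T}g_j(v),
\qquad\vartheta=\hat\pi(S)\prod_{j\in S\cap K}\langle h_j,g_j\rangle .
\end{equation}
Here $|\vartheta|\ge|\hat\pi(S)|/2$ for large $n$.

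(i) Fix $i\in T$. There are $G\le\prod_{j\in T\setminus\{i\}}N_j$ groups, with i.i.d.\ Poisson sizes. If $\xi$ is Poisson with mean $x$, then $\lfloor\xi/2\rfloor$ has mean $\Theta(\min\{x,x^2\})$ and variance $O(\min\{x,x^2\})$. By Chebyshev's inequality and the choice of $\eps$, the number $Q$ of pairs satisfies, with high probability,
\[
Q=\Omega\bigl(\min\{n',n'^2/G\}\bigr)\ge N_in^{\eps/2}.
\]

Condition on the groups and the pairing. The arcs in layer $i$ remain independent and uniform. The two probes of a pair share the factors $g_j$ for $j\in T\setminus\{i\}$. By \eqref{eq:mean}, $z(u)z(v)$ thus has conditional mean $\vartheta^2g_i(u)g_i(v)$ given their arcs in layer $i$, and different pairs are independent.

Put $k=|\mathcal A_i|$. The matrix $kH/(2Q)$ has expectation $\vartheta^2g_ig_i^\top/k$, which has rank one and eigenvalue $\vartheta^2$. Its centered summands have norm $O(k/Q)$. Since $\|\E(e_ue_v^\top+e_ve_u^\top)^2\|\le4/k$, their total variance is at most $k/Q$. By the matrix Bernstein inequality, $kH/(2Q)$ is within $o(1)$ of its expectation in operator norm, with high probability. A top unit eigenvector is then within $o(1)$ of $\pm g_i/\sqrt k$, so $o(k)$ of its signs are wrong.

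(ii) For fixed $(h_j)_{j\in T}$, the summands are i.i.d.\ signs of mean $\vartheta\prod_{j\in T}\langle h_j,g_j\rangle$. There are $2^{O(\sqrt n)}$ choices of these functions and $\Theta(n/\log n)$ probes. So with high probability all empirical means are within $o(1)$ of their expectations. Comparison with $h_j=g_j$ shows that a maximizer has $\prod_{j\in T}|\langle h_j,g_j\rangle|=1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:layers}(b) and of sufficiency in (a)]
If $K^*=[d]$, then Step 4 ends after at most $d$ rounds, and by Lemma \ref{lem:step}(i) it orients all layers with high probability. If $K^*\neq[d]$, we drop the requirement \eqref{eq:rule} and use the exhaustive search of Lemma \ref{lem:step}(ii). This also orients all layers, because every $i$ with $\beta_i>0$ lies in a witness set.

In Step 5, the summands for a piece $C$ are i.i.d.\ signs of mean
\[
g_i(C)\cdot\hat\pi(S)\prod_{j\in S\setminus\{i\}}\langle h_j,g_j\rangle .
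\]
The factor multiplying $g_i(C)$ is bounded away from zero and is the same for all pieces of the layer. By Lemma \ref{lem:geo}, the number of summands is Poisson with mean at least $n^{\eps/2}$. With high probability, every sum therefore has the sign of its mean.

After Step 5 there is thus a single sign $g_i'$ for each layer such that $\hat\sigma_i=g_i'\sigma_i$ on all but $2\delta\log n$ vertices of each block. This includes the blocks in breaks, which contain at most that many vertices. By Lemma \ref{lem:refine}, $\tilde\sigma=g'\sigma$. The empirical law of $\sigma$ converges to $\pi$, so the final multiplication in Step 6 yields a permissible relabeling of $\sigma$ with high probability.

Each search in Step 1 involves $O(\log n)$ vertices; we abort if Lemma \ref{lem:geo}(i) fails. All other steps of Algorithm A take polynomial time.
\end{proof}

\section{Lower bounds in the layered model}

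\subsection{Impossibility}
\begin{proof}[Proof of necessity in Theorem \ref{thm:layers}(a)]
Suppose that $\beta_i>0$ and that $i$ lies in no witness set. Then $\pi$ is invariant under flipping the $i$th coordinate. So the posterior is invariant under flipping attribute $i$ on any one segment of layer $i$. By Lemma \ref{lem:seg} the number of segments tends to infinity, and exact recovery is impossible.

Now suppose that $2\lambda r_iD_i<1$. We use the usual single-vertex argument, as in \cite{ABS,GGNW}. Take $\lfloor n/\log^2n\rfloor$ equally spaced unit intervals in layer $i$. Each contains exactly one vertex with constant probability. Reveal all labels except the $i$th attributes of these vertices. This leaves independent binary tests, whose prior odds are bounded because $\pi$ is positive.

For each test, count the visible vertices by their $i$th attribute and by the presence of the edge. These counts are sufficient. They are no more informative than $\lceil\log n\rceil$ independent Poisson vectors with means
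\[
\lambda r_i(p_i,1-p_i,q_i,1-q_i)\quad\text{or}\quad\lambda r_i(q_i,1-q_i,p_i,1-p_i).
\]
By symmetry, the infimum in Chernoff's theorem is attained at $t=1/2$, where it equals $e^{-2\lambda r_iD_i}$. So each optimal test errs with probability at least $n^{-2\lambda r_iD_i-o(1)}$. There are $n^{1-o(1)}$ independent tests, and with high probability one of them errs.
\end{proof}

\subsection{Low-degree polynomials}
\begin{proof}[Proof of Theorem \ref{thm:layers}(c)]
Fix $i\notin K^*$. Every $j\notin K^*$ has $\beta_j>0$. By noncriticality, there is $\eta\in(0,1)$ such that $\beta(S\setminus K^*)\ge2+\eta$ for every witness set $S\not\subseteq K^*$. Put $\gamma=\eta/(2d)$.

A \emph{cover} is a nonempty set $W$ of at most $2n^\gamma+2$ vertices, together with sets $T_w\subseteq[d]\setminus K^*$ for $w\in W$, such that:
\begin{itemize}
\item $\beta(T_w)\ge2+\eta$ for every $w\in W$;
\item for each $j\notin K^*$, every segment of layer $j$ contains an even number of vertices $w\in W$ with $j\in T_w$, except for exactly two segments of layer $i$.
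\end{itemize}
Call a pair $(u,v)$ \emph{bad} if $u$ and $v$ lie in the same segment of layer $i$, or in the two exceptional segments of some cover.

\emph{Bad pairs are rare.} Condition on $M=|V|\in[\lambda n/2,2\lambda n]$, and number the vertices at random. Condition also on the unordered set of coordinates in each layer, and assume the conclusion of Lemma \ref{lem:seg}. The coordinates are then assigned to the vertices by independent uniform bijections, one for each layer.

Fix a set $W$ of size $t$ and sets $T_w$ with $\beta(T_w)\ge2+\eta$. Let $t_j$ be the number of $w$ with $j\in T_w$, so that $\sum_j\beta_jt_j\ge(2+\eta)t$. In a cover, these $t_j$ vertices can be matched in pairs within segments of layer $j$, with two left over when $j=i$. There are at most $t\cdot t^{dt/2}$ choices for all the matchings. Exposing the pairs one at a time, each pair in layer $j$ lies in a common segment with conditional probability at most
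\[
\frac{n^{1-\beta_j}\log^3n}{M-t}=n^{-\beta_j+o(1)} .
\]
Layer $j\neq i$ has $t_j/2$ pairs, and layer $i$ has $t_i/2-1$. The expected number of covers is therefore at most
\[
n^{\beta_i}\sum_{t\le2n^\gamma+2}t\Bigl(2^dM\,t^{d/2}\,n^{-1-\eta/2+o(1)}\Bigr)^t
\le n^{\beta_i}\sum_{t\ge1}t\,n^{-(\eta/4-o(1))t}=o(n^{\beta_i}).
\]
With high probability there are at most $n^{\beta_i}$ covers. Each accounts for at most $n^{2-2\beta_i+o(1)}$ bad pairs, and at most $n^{2-\beta_i+o(1)}$ pairs share a segment. So the fraction of bad pairs is $o(1)$.

\emph{Other pairs are uncorrelated with every monomial.} Fix the geometry, a pair $(u,v)$ that is not bad, and a monomial of degree at most $n^\gamma$. Let $U$ consist of $u$, $v$ and the endpoints of the edges in the monomial. The conditional expectation of the monomial given the labels is a function $F$ on $Z^U$. It is invariant under flipping attribute $j$ on any segment of layer $j$.

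Expand $\pi(a)=2^{-d}\sum_S\hat\pi(S)\prod_{j\in S}a_j$, where $\hat\pi(\emptyset)=1$. This gives
\[
\E[F(\sigma)\sigma_i(u)\sigma_i(v)]
=\sum_{(S_w)_{w\in U}}\ \prod_{w\in U}\hat\pi(S_w)\cdot
\E\Bigl[F(x)\,x_i(u)x_i(v)\prod_{w\in U}\prod_{j\in S_w}x_j(w)\Bigr],
\]
with $x$ uniform on $Z^U$. A term can be nonzero only if every nonempty $S_w$ is a witness set and the product multiplying $F$ is invariant under all segment flips. In that case $W=\{w:S_w\not\subseteq K^*\}$ and $T_w=S_w\setminus K^*$ form a cover whose exceptional segments are those of $u$ and $v$. Since $(u,v)$ is not bad, every term vanishes.
\end{proof}

\subsection{Reduction from noisy XOR}
\begin{proof}[Proof of Theorem \ref{thm:layers}(d)]
Let $\beta=1-\lambda r$. The hypothesis $K^*\ne[d]$ means that $d\beta>2$, so in particular $d\geq3$. By part (a) we may assume that $\beta<1/2$. Fix $\beta'\in(2/d,\beta)$, and put $n=\lceil N^{1/\beta'}\rceil$.

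Take a noisy XOR instance on $dN$ variables, written $s_{j,l}$ with $j\in[d]$ and $l\in[N]$. Keep the constant fraction of the samples whose $j$th variable has first index $j$ for every $j$. Each then consists of independent uniform $l_1,\dots,l_d\in[N]$ and the sign $b=\xi\prod_js_{j,l_j}$. From these samples we generate the layered model, up to an event of probability $o(1)$.

\emph{Step 1: auxiliary coordinates.} For each $j$, cut a circle of unit length at $N$ independent uniform points, and call the resulting intervals $J_{j,1},\dots,J_{j,N}$. With high probability, all have length at most $(\log^2n)/N$. Draw $M\sim\mathrm{Poisson}(\lambda n)$. Accept each sample with probability
\[
\prod_{j=1}^d\frac{N|J_{j,l_j}|}{\log^2n},
\]
until $M$ samples have been accepted. These are the vertices, and we write $l_j(v)$, $b(v)$ and $\xi(v)$ for the indices, sign and noise of vertex $v$.

The overall acceptance probability is $(\log n)^{-2d}$. Hence $n^{1+o(1)}$ samples suffice with high probability, and this is at most $N^{d/2-\eps}$ for some $\eps>0$. Give each vertex $v$ a uniform point $\zeta_j(v)$ of $J_{j,l_j(v)}$. The points $\zeta_j(v)$ are i.i.d.\ uniform on the circle, and they are independent of the cuts and of the noises.

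\emph{Step 2: locations.} We treat each layer $j$ separately. Starting from the first vertex, list the vertices in the cyclic order of the $\zeta_j(v)$, and number the $M$ slots between successive vertices accordingly. Let $\Gamma\subseteq[M]$ be the set of slots that contain a cut, so that $|\Gamma|\le N$. The cyclic order is uniform. The spacings of uniform points are exchangeable and independent of their order. Therefore $\Gamma$ is independent of the order, and it is uniform given its size.

Independently, draw the spacings $\Delta_1,\dots,\Delta_M$ of $M$ uniform points on $\R/n\mathbb Z$. Call a spacing \emph{long} if it exceeds $r\log n$. By Lemma \ref{lem:seg}, with high probability at least $n^{\beta-o(1)}\ge N$ spacings are long. Assign the spacings to the slots by a bijection chosen uniformly among those that put a long spacing in every slot of $\Gamma$.

Given $\Delta$ and $|\Gamma|$, this bijection is uniform among all bijections. Indeed, each bijection is compatible with the same number of sets $\Gamma$, and each $\Gamma$ with the same number of bijections. Place the first vertex uniformly on $\R/n\mathbb Z$, and place the others in the given cyclic order with the assigned spacings. The resulting coordinates are i.i.d.\ uniform. The layers are independent given $M$, so the locations form the required Poisson process.

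Two vertices that are visible in layer $j$ are joined by a run of slots with no long spacing, and hence with no cut. They therefore have the same index $l_j$.

\emph{Step 3: labels and edges.} Choose $\tau(v)$ uniformly among the sign vectors whose coordinates have product $b(v)$. Define
\[
\sigma_j(v)=\tau_j(v)\,s_{j,l_j(v)}.
\]
Given everything else, $\sigma(v)$ is uniform among the vectors with product $\xi(v)$. So the labels are i.i.d.\ with the parity prior, and they are independent of the locations. For a pair visible in layer $j$, Step 2 gives $\sigma_j(u)\sigma_j(v)=\tau_j(u)\tau_j(v)$. All edges can thus be generated from $\tau$, without knowing $s$.

\emph{Step 4: decoding.} Suppose that a polynomial-time estimator achieves exact recovery. With high probability it returns $g\sigma$ for some sign vector $g$. Multiplying by $\tau$ gives $g_js_{j,l}$ for every interval $J_{j,l}$ that contains a point $\zeta_j(v)$. Given $M$, the expected number of empty intervals is at most $dN^2/M$. This is $o(1)$ with high probability, because $\beta'<1/2$. Guessing $g$, we recover $s$ with probability $2^{-d}-o(1)$, which contradicts Assumption \ref{ass:xor}.
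\end{proof}

\end{document}
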